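\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}_r}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title[Sample complexity of tensor hard thresholding]{On Kaczmarz sweeps, trimming, and the number of face-splitting measurements needed by fixed-rank tensor hard thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Face-splitting (rank-one) measurements of a tensor with $N=n^d$ entries are cheap to store, but they lack the restricted isometry property. We study how many of them a hard thresholding iteration needs in order to reduce the error by a constant factor for all low-rank tensors at once. The order and the rank are fixed, the measurements are noiseless, and their factors are independent, isotropic, sub-Gaussian and of equal length.

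First, we show that a Kaczmarz sweep acts on low-rank tensors like a gradient step with a smaller compression ratio. As a result, suitably over-relaxed Kaczmarz thresholding with the truncated HOSVD halves the error in every epoch at any fixed compression ratio $\kappa$, while the worst-case local contraction factor of gradient thresholding is at least $\kappa/(\kappa+2)-o(1)$. For worst-case targets, this answers a question of Suryanarayanan and Rebrova.

Then, with best low-rank approximation as the thresholding step, we find two thresholds up to logarithms. For rank at least two, the best linear update needs $\max\{N^{3/4},(N^2n)^{1/3}\}$ measurements, and two gradient steps with reciprocal step sizes attain this. Trimmed gradient thresholding with unit step converges for every target above $\sqrt N$ measurements. Between $n$ and $\sqrt N$ measurements it diverges, from the zero initialization, for every nonzero target. With the truncated HOSVD, these two methods run in polynomial time and converge from $Nn^{-1/3}$ and $N/n$ measurements respectively, again up to logarithms.
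\end{abstract}
\maketitle

\section{Introduction}

A tensor with $d$ modes of side $n$ has $N=n^d$ entries, but $O(n)$ numbers describe it if its rank is bounded. It can therefore be compressed by a random matrix $A\in\R^{m\times N}$ with $m\ll N$ and recovered later. A dense Gaussian matrix is a poor tool for this, since it is much larger than the tensor. A \emph{face-splitting} matrix, each row of which is a Kronecker product of $d$ random vectors, is stored with only $mnd$ numbers.

The simplest decoder is tensor iterative hard thresholding (TIHT) \cite{BD,RSS}, which alternates a gradient step with a low-rank truncation. Its guarantees rest on the restricted isometry property (RIP). Face-splitting matrices do not have this property. Each row is itself a rank-one tensor, and $A/\sqrt m$ multiplies its squared norm by at least the compression ratio $\kappa=N/m$.

Suryanarayanan and Rebrova \cite{SR} showed that $O(n\log n)$ face-splitting measurements do preserve the norms of all tensors of bounded rank, once the largest measurements of each tensor are discarded. They proposed two decoders. TrimTIHT drops the largest residuals from the gradient, and KaczTIHT replaces the gradient step by a Kaczmarz sweep. Both succeeded in experiments where TIHT failed, but neither was proved to converge for face-splitting measurements. The bound for TrimTIHT in \cite{SR} involves an uncontrolled quantity that depends on the next iterate, and the theorem for KaczTIHT requires sub-Gaussian rows. Explaining the advantage of KaczTIHT in the absence of RIP is posed there as an open problem.

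Two questions remain: \emph{(1) What does a Kaczmarz sweep do that a gradient step does not? (2) How many face-splitting measurements does hard thresholding need, with and without a nonlinear operation such as trimming?}

We answer them for fixed order and rank, noiseless data, and guarantees that are uniform over the unknown tensor. Our contributions are as follows.
\begin{itemize}
\item \emph{A formula for the Kaczmarz sweep.} For fixed $\kappa$ and $\theta$, a sweep with relaxation $\theta\kappa$ acts on low-rank tensors as a gradient step would if the compression ratio were $\kappa\theta/(e^\theta-1)$. Over-relaxation thus suppresses the obstruction to RIP exponentially.
\item \emph{The optimal linear update.} A linear update can overcome the lack of RIP even under polynomial compression. We find how far this goes when the truncation is exact. For $d\ge4$ the answer is $m\approx N^{3/4}$.
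\item \emph{The threshold of trimming.} With exact truncation and unit step, the threshold of TrimTIHT is $m\approx\sqrt N$. This is polynomially better than every linear update. For $d\ge3$ it is polynomially worse than trimmed norm preservation suggests.
\end{itemize}

\subsection{Paper structure and roadmap}
Section~\ref{sec:prelim} contains the definitions, the deterministic facts about thresholding and the related work. Section~\ref{sec:sketch} proves the probabilistic estimates. In Section~\ref{sec:alg} we state the algorithms and prove the following result. The \emph{local factor} of an iteration is its worst one-step error ratio near the solution; see \eqref{eq:local}.

\begin{theorem}[Theorems~\ref{thm:sweep}--\ref{thm:trim} and Corollary~\ref{cor:kacz}, informal version]
Fix $d\ge2$ and $r\ge2$. Let $A$ be a face-splitting matrix with independent, isotropic, sub-Gaussian factors of length $\sqrt n$. The following hold with high probability for noiseless recovery of tensors of HOSVD rank at most $(r,\dots,r)$. Logarithmic factors are omitted in (2) and (3).
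\begin{enumerate}
\item Let $\kappa$ be fixed. With the truncated HOSVD and a suitable relaxation, KaczTIHT halves the error in each epoch for all targets. TIHT has local factor at least $\kappa/(\kappa+2)-o(1)$ for every step size. With the parameters used in \cite{SR}, the local factor of KaczTIHT tends to $\max\{1,\kappa-1\}/e$, which crosses one at $m/N=1/(1+e)$.
\item Let $m_*=\max\{N^{3/4},(N^2n)^{1/3}\}$. If $m\gg m_*$, two gradient steps followed by exact truncation halve the error for all targets. If $m\ll m_*$, every linear update has local factor at least $1-o(1)$.
\item With exact truncation, unit step and a small fraction of rows trimmed, TrimTIHT converges linearly for all targets if $m\gg\sqrt N$. If $n\ll m\ll\sqrt N$, it diverges from the zero initialization for all nonzero targets.
\end{enumerate}
\end{theorem}

The lower bounds concern the stated classes of methods, not all efficient decoders. Section~\ref{sec:concl} lists what remains open.

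\section{Preliminaries and Related Work}\label{sec:prelim}

We identify a tensor with its vectorization in $\R^N$ and write $\|\cdot\|$ for the Euclidean and operator norms. The order $d\ge2$, the rank $r\ge1$ and the sub-Gaussian constant $K$ of Assumption~\ref{ass} are fixed, and the constants $C,c>0$ may depend on them.

A statement holds \emph{with high probability} (w.h.p.) if, for every fixed $D$, it has probability at least $1-n^{-D}$ for large $n$. Its constants may depend on $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le(\log n)^C\zeta$ w.h.p. All such bounds are uniform in their parameters, so polynomially many of them hold simultaneously.

\subsection{Tensor preliminaries}
Let $\cM$ be the set of tensors of HOSVD rank at most $(r,\dots,r)$, meaning that every mode unfolding has rank at most $r$. It contains all tensors of CP rank at most $r$. We call $x^*\in\cM$ \emph{regular} if all its unfoldings have rank exactly $r$.

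Near a regular point, $\cM$ is a smooth manifold. Its tangent space consists of tensors of HOSVD rank at most $(2r,\dots,2r)$, and it contains the tensor product of the $d$ factor spaces of $x^*$ \cite{KL}. We write $P_{x^*}$ for the orthogonal projection onto this tangent space.

Let $\cS$ be the set of tensors of norm at most one and HOSVD rank at most $(2r,\dots,2r)$. We treat two thresholding operators $T:\R^N\to\cM$ in parallel. Each comes with a test set $\cZ\supseteq\cS$ and a dimension parameter $p$.
\begin{enumerate}
\item[\textbf{(E)}] \emph{Exact truncation.} $T(y)$ is a nearest point to $y$ in $\cM$. Here $\cZ=\cS$ and $p=n$.
\item[\textbf{(H)}] \emph{Truncated HOSVD} \cite{DDV}. $T(y)=\widehat P_1\cdots\widehat P_d\,y$, where $\widehat P_j$ projects mode $j$ onto the top $r$ left singular vectors of the $j$th unfolding of $y$. Here $\cZ$ is the set of tensors of norm at most one with \emph{some} unfolding of rank at most $2r$, and $p=n^{d-1}$.
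\end{enumerate}
Operator (H) is computable in polynomial time. Operator (E) is the truncated SVD for $d=2$, and is NP-hard in general for $d\ge3$ \cite{HL}. By the usual volume argument (see \cite{RSS}), $\cS$ and $\cZ$ have $N^{-5}$-nets of sizes $N^{Cn}$ and $N^{Cp}$. We use the restricted norms
\[
\|w\|_\cZ=\sup_{z\in\cZ}|\ip zw|,\qquad \|M\|_{\cS,\cZ}=\sup_{x\in\cS}\|Mx\|_\cZ .
\]

The next lemma collects standard facts. Part (a) replaces the accuracy assumption on $T$ made in \cite{RSS,SR}.

\begin{lemma}\label{lem:T}
Let $x^*\in\cM$ and $c_d=1+2\sqrt d$. In both cases (E) and (H):
\begin{enumerate}[label=(\alph*)]
\item $\|T(x^*+w)-x^*\|\le c_d\|w\|_\cZ$ for all $w\in\R^N$.
\item If $x^*$ is regular, then $T(x^*+w)=x^*+P_{x^*}w+o(\|w\|)$ as $w\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $y=x^*+w$. In case (E), the tensor $v=T(y)-x^*$ satisfies $\|w-v\|\le\|w\|$. Hence $\|v\|^2\le2\ip vw\le2\|v\|\|w\|_\cZ$.

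In case (H), the same argument applied to the $j$th unfolding gives $\|\widehat P_jy-x^*\|\le2\|w\|_\cZ$, and so $\|(I-\widehat P_j)x^*\|\le2\|w\|_\cZ$. The $\widehat P_j$ are commuting projections, so their product $\widehat P$ satisfies $I-\widehat P\preceq\sum_j(I-\widehat P_j)$. Therefore
\[
\|T(y)-x^*\|\le\|\widehat Pw\|+\|(I-\widehat P)x^*\|\le(1+2\sqrt d)\|w\|_\cZ .
\]

(b) In case (E) this is the formula for the derivative of the projection onto a manifold \cite{LM}. In case (H), let $X_j,W_j$ be the $j$th unfoldings of $x^*,w$, and let $P_j$ project onto the range of $X_j$. First-order perturbation theory gives $\widehat P_j=P_j+F_j+F_j^T+O(\|w\|^2)$ with $F_j=(I-P_j)W_jX_j^+$. Since $F_j^TX_j=0$, the linear part of $T(x^*+w)-x^*$ is $P_1\cdots P_dw$ plus the sum over $j$ of the tensors with $j$th unfolding $(I-P_j)W_jX_j^+X_j$. This is the formula for $P_{x^*}w$ in \cite{KL}.
\end{proof}

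\subsection{Hard thresholding with a linear update}
We observe $b=Ax^*$ for a \emph{target} $x^*\in\cM$. A matrix $B\in\R^{N\times m}$, which may depend on $A$ in any way, defines the iteration
\begin{equation}\label{eq:lin}
x^{k+1}=T\big(x^k+B(b-Ax^k)\big)=T\big(x^*+(I-BA)(x^k-x^*)\big),\qquad x^0\in\cM .
\end{equation}
TIHT is the case $B=\mu A^T/m$. The form \eqref{eq:lin} also covers preconditioning, and any fixed sequence of gradient, momentum or Kaczmarz steps that is restarted after each truncation. By Lemma~\ref{lem:T}(a),
\begin{equation}\label{eq:global}
\|x^{k+1}-x^*\|\le c_d\|I-BA\|_{\cS,\cZ}\,\|x^k-x^*\| .
\end{equation}
By Lemma~\ref{lem:T}(b), the Jacobian of the iteration at a regular target is $P_{x^*}(I-BA)P_{x^*}$. We define the \emph{local factor}
\begin{equation}\label{eq:local}
\varrho(B)=\sup_{x^*\text{ regular}}\ \limsup_{x^0\to x^*}\frac{\|x^1-x^*\|}{\|x^0-x^*\|}
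=\sup_{x^*\text{ regular}}\|P_{x^*}(I-BA)P_{x^*}\| .
\end{equation}
No guarantee of the form $\|x^{k+1}-x^*\|\le\alpha\|x^k-x^*\|$ for all targets can have $\alpha<\varrho(B)$. If $BA$ is symmetric, the norm in \eqref{eq:local} is also the spectral radius of the Jacobian.

Let $x,z$ be unit rank-one tensors, and suppose that $r\ge2$ or $x=z$. Then
\begin{equation}\label{eq:sandwich}
|\ip z{(I-BA)x}|\le\varrho(B)\le\|I-BA\|_{\cS,\cZ}.
\end{equation}
The upper bound holds because unit tangent vectors lie in $\cS$. For the lower bound, choose $r$-dimensional factor spaces containing the factors of $x$ and $z$. A target with these factor spaces and a diagonal core of ones is regular, and both $x$ and $z$ are tangent there.

\subsection{Related work}
For matrices, the failure of RIP for rank-one measurements was observed in \cite{CZ,ZJD}. Nonlinear processing of the residuals is known to help in that case. Chen and Cand\`es \cite{CC} truncate the gradient in phase retrieval, and Foucart and Subramanian \cite{FS} apply a sign nonlinearity within hard thresholding and use $O(nr)$ measurements. The order of $m$ in Theorem~\ref{thm:trim}(a) is therefore not new for $d=2$. See \cite{Mc} for recent landscape results beyond RIP.

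For tensors, iterative methods have been analyzed for modewise maps that merge several modes in order to regain RIP \cite{Mod,ZZ}. Direct methods recover a fixed tensor from specially arranged separable or Kronecker sketches \cite{SRT,HINRS}.

Kaczmarz thresholding for sparse vectors was introduced in \cite{ZYZ} and analyzed by Jeong and Needell \cite{JN}. For orthogonal rows, a sweep is exactly a gradient step. For sub-Gaussian rows, the analyses in \cite{JN,SR} take the relaxation below $1/(m\sqrt N)$, which makes the sweep close to a gradient step in operator norm. An advantage is shown in \cite{JN} for a variant that truncates several times per sweep, for ensembles that have RIP. Our gain comes from large relaxations. The individual steps are then expansive, and the growth bounds of \cite{HNTW} for matrix products are exponential in $m$.

\subsection{Martingale inequalities}
We write $\E_{t-1}$ for conditional expectation given the past. A sequence indexed by $t-1$ is \emph{predictable} if it is determined by the past.

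If $D_t$ are square-integrable martingale differences, then for $s,v>0$ \cite[Theorem 2.1]{BT}
\begin{equation}\label{eq:BT}
\Prob\Big(\Big|\sum_tD_t\Big|\ge s,\ \sum_t(D_t^2+\E_{t-1}D_t^2)\le v\Big)\le2e^{-s^2/(2v)} .
\end{equation}
If $D_t$ are symmetric matrix martingale differences of dimension at most $N$ with $\|D_t\|\le R$, then \cite{Tr}
\[
\Prob\Big(\lambda_{\max}\Big(\sum_tD_t\Big)\ge s,\ \Big\|\sum_t\E_{t-1}D_t^2\Big\|\le v\Big)\le N\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
\]
We use the following consequence, for adapted vectors $h_t$ of dimension at most $N$:
\begin{equation}\label{eq:chernoff}
\max_t\|h_t\|^2\prec\nu\quad\text{and}\quad\Big\|\sum_t\E_{t-1}h_th_t^T\Big\|\prec\nu
\qquad\Longrightarrow\qquad\Big\|\sum_th_th_t^T\Big\|\prec\nu .
\end{equation}
To see this, replace $h_t$ by zero when $\|h_t\|^2>R:=(\log n)^C\nu$. This changes nothing w.h.p.\ and only decreases $\E_{t-1}h_th_t^T$. Then take $D_t=h_th_t^T-\E_{t-1}h_th_t^T$, for which $\E_{t-1}D_t^2\preceq R\,\E_{t-1}h_th_t^T$.

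\section{Face-splitting sketching and the role of large measurements}\label{sec:sketch}

\subsection{Face-splitting measurements}
The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
The matrix $A\in\R^{m\times N}$, with $n\le m\le N$, has rows $a_i=a_{1i}\otimes\dots\otimes a_{di}$. The vectors $a_{ji}\in\R^n$ are independent and satisfy $\E a_{ji}a_{ji}^T=I$, $\|a_{ji}\|^2=n$, and $\|\ip{a_{ji}}u\|_{\psi_2}\le K$ for all unit $u$.
\end{assumption}

This covers Rademacher factors. It also covers Gaussian factors after each row and its measurement are rescaled, which leaves KaczTIHT unchanged. We write
\[
\kappa=\frac Nm,\qquad H=\frac1mA^TA,\qquad\hat a_i=\frac{a_i}{\sqrt N},\qquad Y_i=a_ia_i^T-I .
\]
Each $\hat a_i$ is a unit rank-one tensor, and $\E Y_i=0$. The filtration is the one generated by the rows. The martingale estimates below also apply to any subset of the rows, taken in any fixed order.

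The tensorized Khintchine inequality \cite[Lemma 4.9]{Ahle} gives
\begin{equation}\label{eq:moments}
\big(\E|\ip{a_i}w|^q\big)^{1/q}\le(Cq)^{d/2}\|w\|\qquad(q\ge1,\ w\in\R^N).
\end{equation}

\begin{lemma}\label{lem:basic}
(a) If $w_{t-1}$ is predictable and $\|w_{t-1}\|\le1$, then $\max_t|\ip{a_t}{w_{t-1}}|\prec1$, and $\sum_t\ip{a_t}{w_{t-1}}^2\le2m$ w.h.p. In particular, $\max_{i\ne j}|\ip{a_i}{a_j}|\prec\sqrt N$.

(b) $\|A\|^2\prec N$ and $\|AA^T-NI\|\prec\sqrt{mN}$.
\end{lemma}

\begin{proof}
(a) The bounds on the maxima follow from \eqref{eq:moments} with $q$ of order $\log n$. For the sum, apply Azuma's inequality to $\min\{\ip{a_t}{w_{t-1}}^2,(\log n)^C\}$, whose conditional mean is at most one.

(b) The first bound is \eqref{eq:chernoff} with $h_t=a_t$. For the second, let $h_t=(\ip{a_t}{a_s}\one_{s<t})_{s\le m}$ be the $t$th row of the strictly lower triangular part of $AA^T$. Then $\|h_t\|^2\prec mN$. The matrix $\E_{t-1}h_th_t^T$ is a principal block of $AA^T$ padded with zeros, so its norm is at most $\|A\|^2$. By \eqref{eq:chernoff}, the triangular part has norm $\prec\sqrt{mN}$. Finally, the diagonal of $AA^T$ is $NI$.
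\end{proof}

\subsection{Large and small measurements}
We split the measurements of a tensor into a bounded part and a few large values, as is customary in covariance estimation (see \cite{ALPT}). By \eqref{eq:moments}, we can fix $L=C(\log n)^{d/2}$ such that $\Prob(|\ip{a_i}w|>L-1)\le N^{-3}$ whenever $\|w\|\le1$. For $x\in\cS$ and $z\in\cZ$ we write
\[
\xi_i=\ip{a_i}x,\qquad\zeta_i=\ip{a_i}z,
\]
and a bar denotes clipping to $[-L,L]$. Since $|\zeta_i|\le\sqrt N$, we have $\E(\zeta_i-\bar\zeta_i)^2\le N^{-2}$, and likewise for $\xi_i$. Put
\[
\omega=\sqrt{mp}+\sqrt N .
\]

\begin{lemma}\label{lem:spike}
Let $m\ge p$. The following hold simultaneously for all $x\in\cS$ and $z\in\cZ$.
\begin{enumerate}[label=(\alph*)]
\item W.h.p., at most $Cn$ indices have $|\xi_i|>L$, and at most $Cp$ have $|\zeta_i|>L$.
\item $\sum_i|\xi_i|\one_{|\xi_i|>L}\prec\sqrt N$ and $\sum_i|\zeta_i|\one_{|\zeta_i|>L}\prec\omega$.
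\item $\frac1m\sum_i\bar\xi_i\bar\zeta_i=\ip xz+O_\prec(\sqrt{p/m})$ and $\frac1m\sum_i\bar\xi_i^2\bar\zeta_i^2\le C+O_\prec(\sqrt{p/m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a fixed net point, the probability that $k$ measurements exceed $L-1$ in absolute value is at most $(mN^{-3})^k\le N^{-2k}$. Take a union bound over the net. Moving to the nearest net point changes each measurement by less than one.

(b) For $J\subseteq[m]$, let $A_{j,J}$ be the matrix with rows $a_{ji}$, $i\in J$. By \cite[Theorem 5.39]{Ve}, $\|A_{j,J}\|\le C(\sqrt{|J|}+\sqrt n+s)$ with probability at least $1-2e^{-s^2}$. A union bound gives $\max_{|J|\le k}\|A_{j,J}\|\prec\sqrt k$ for $k\ge n$.

Each $x\in\cS$ is a sum of $(2r)^d$ tensors $u_1\otimes\dots\otimes u_d$ with $\|u_j\|\le1$. Take $J=\{i:|\xi_i|>L\}$, so that $|J|\le Cn$. Since $d\ge2$,
\[
\sum_{i\in J}\prod_{j=1}^d|\ip{a_{ji}}{u_j}|\le\prod_{j=1}^d\|A_{j,J}u_j\|\prec n^{d/2}.
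\]
This proves the first bound, and also the second in case (E).

In case (H), $z$ is a sum of $2r$ tensors $u\otimes w$ of norm at most one, where $u$ occupies some mode $j$. Let $\Phi$ be the face-splitting matrix of the other modes. Its rows are isotropic and have squared norm $p\le m$, so $\|\Phi\|^2\prec m$ by \eqref{eq:chernoff}. For $J=\{i:|\zeta_i|>L\}$, the Cauchy--Schwarz inequality gives $\sum_{i\in J}|\ip{a_i}{u\otimes w}|\le\|A_{j,J}\|\|\Phi\|\prec\sqrt{pm}$.

(c) We have $|\E\bar\xi_i\bar\zeta_i-\ip xz|\le2/N$, and $\E\bar\xi_i^2\bar\zeta_i^2\le C$ by \eqref{eq:moments}. The summands are bounded by $L^4$ and are $2L^3\sqrt N$-Lipschitz in each of $x$ and $z$. Apply Hoeffding's inequality and a union bound over pairs of net points.
\end{proof}

\subsection{Uniform bounds for terms of higher order}
The next lemma is our main tool. The average $\frac1m\sum_tY_t=H-I$ is not small on low-rank tensors, because of the rows themselves. Part (b) will show that centered sums of products of \emph{distinct} rows can be small.

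\begin{lemma}\label{lem:mart}
Let $m\ge p$.
\begin{enumerate}[label=(\alph*)]
\item If $w_{t-1}\in\R^N$ are bounded and predictable with $\max_t\|w_{t-1}\|\prec\sigma$, then $\|\sum_tY_tw_{t-1}\|_\cZ\prec\sigma\omega$.
\item Let $\Delta_{t-1}\in\R^{N\times N}$ be bounded and predictable, and put $h_t=\Delta_{t-1}^Ta_t$. Suppose that $\|\Delta_{t-1}\|\prec\sigma$, $\|h_t\|\prec\sigma\sqrt m$ and $\|h_t\|_\cZ\prec\Lambda$ for all $t$. Then
\[
\sup_{x\in\cS,\,z\in\cZ}\Big|\sum_t\ip x{Y_t\Delta_{t-1}z}\Big|\prec\sigma\sqrt{mp}+\Lambda\sqrt N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v\in\cZ$ and a bounded predictable sequence $w_{t-1}$. Put
\[
f_t=\ip{a_t}{w_{t-1}},\qquad\chi_t=\ip{a_t}v,\qquad V^2=\sum_t\big(f_t^2+\|w_{t-1}\|^2\big).
\]
Then $\ip v{Y_tw_{t-1}}=f_t\chi_t-\E_{t-1}f_t\chi_t$. The differences $D_t=f_t\bar\chi_t-\E_{t-1}f_t\bar\chi_t$ satisfy $\sum_t(D_t^2+\E_{t-1}D_t^2)\le3L^2V^2$. Also,
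\[
\sum_t|\E_{t-1}f_t(\chi_t-\bar\chi_t)|\le\frac1N\sum_t\|w_{t-1}\|\le V .
\]
Let $V_0,s>0$ be deterministic. By \eqref{eq:BT}, outside an event of probability $2e^{-s}$, the inequality $V\le V_0$ implies
\begin{equation}\label{eq:core}
\Big|\sum_t\ip v{Y_tw_{t-1}}\Big|\le(\sqrt{6s}\,L+1)V_0+\max_t|f_t|\sum_t|\chi_t|\one_{|\chi_t|>L}.
\end{equation}
We take $s=Cp\log N$, which allows a union bound over pairs of net points.

(a) By Lemma~\ref{lem:basic}(a), $\max_t|f_t|\prec\sigma$ and $V\prec\sigma\sqrt m$. Apply \eqref{eq:core} to all $v$ in the net of $\cZ$, and use the second bound of Lemma~\ref{lem:spike}(b).

(b) Take $v=x$ and $w_{t-1}=\Delta_{t-1}z$ for net points $x$ and $z$. Then $f_t=\ip{h_t}z$, so $\max_t|f_t|\prec\Lambda$ for all $z$ at once. Since $\E_{t-1}h_th_t^T=\Delta_{t-1}^T\Delta_{t-1}$, \eqref{eq:chernoff} gives, again for all $z$ at once,
\[
V^2\le\Big\|\sum_th_th_t^T\Big\|+\sum_t\|\Delta_{t-1}\|^2\prec m\sigma^2 .
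\]
Now use \eqref{eq:core} and the first bound of Lemma~\ref{lem:spike}(b).

In both parts $\|Y_t\|\le N$, so passing from the nets to the full sets costs only $O_\prec(N^{-5}mN\sigma)$.
\end{proof}

\section{Hard thresholding methods and their sample complexity}\label{sec:alg}

\subsection{Algorithms}
Each method computes a tensor $y$ from the current iterate $x^k$ and sets $x^{k+1}=T(y)$.

\textbf{KaczTIHT} \cite{SR}, with relaxation $\gamma$ and step $\lambda$. Set $u_0=x^k$ and
\[
u_t=u_{t-1}+\gamma\,\frac{b_t-\ip{a_t}{u_{t-1}}}{\|a_t\|^2}\,a_t\quad(t=1,\dots,m),\qquad y=x^k+\lambda(u_m-x^k).
\]
We fix the order of the rows in advance. Reshuffling is treated in Remark~\ref{rem:kacz}.

\textbf{Two-step TIHT.} Let $\mu>1$ solve $\mu+\mu^{-1}=\kappa+2$. Take one long and one short gradient step:
\[
u=x^k+\frac\mu m A^T(b-Ax^k),\qquad y=u+\frac1{\mu m}A^T(b-Au).
\]

\textbf{TrimTIHT} \cite{SR}, with unit step and $\ell$ trimmed rows. Let $\Theta$ index the $m-\ell$ smallest of the numbers $|b_i-\ip{a_i}{x^k}|$, with ties broken arbitrarily, and set
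\[
y=x^k+\frac1{m-\ell}\sum_{i\in\Theta}\big(b_i-\ip{a_i}{x^k}\big)a_i .
\]

Apart from the truncation, an iteration of each method costs $O(mN)$ operations, as for TIHT. Only the factors of $A$ need to be stored. The first two methods have the form \eqref{eq:lin}.

\subsection{Analysis of KaczTIHT}
Write $\gamma=\theta\kappa$ and $\eta=\gamma/N=\theta/m$. A sweep multiplies the error by $\Pi=\Pi_m$, where
\[
\Pi_t=(I-\eta a_ta_t^T)\cdots(I-\eta a_1a_1^T).
\]
Define
\[
G_\theta=\frac{I-\Pi}{1-e^{-\theta}},\quad\kappa_\theta=\frac{\kappa\theta}{e^\theta-1}\quad(\theta>0),\qquad G_0=H,\quad\kappa_0=\kappa .
\]
Then KaczTIHT is the iteration \eqref{eq:lin} with $BA=\mu G_\theta$ and $\mu=\lambda(1-e^{-\theta})$. TIHT with step $\mu$ is the case $\theta=0$.

For $x\in\cS$, let $R_x$ be the orthogonal projection onto the span of those rows for which $|\ip{a_i}x|>N^{1/6}$.

\begin{theorem}[Action of a sweep]\label{thm:sweep}
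Let $\kappa\le\log n$, $\theta\ge0$ and $\theta^2\kappa\le\frac1{24}\log n$. In both cases (E) and (H), the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item For all $x\in\cS$,
\[
\|G_\theta x-x-\kappa_\theta R_xx\|_\cZ\le n^{-1/4}.
\]
\item For every $\mu>0$, put $\rho=\max\{|1-\mu|,\,|1-\mu(1+\kappa_\theta)|\}$. The iteration with $BA=\mu G_\theta$ has $|\varrho(B)-\rho|\le\mu n^{-1/4}$. For all $x^*,x^0\in\cM$ and all $k$, it satisfies
\[
\|x^{k+1}-x^*\|\le c_d(\rho+\mu n^{-1/4})\|x^k-x^*\| .
\]
\item If $\kappa,\theta,\mu$ and $k$ are fixed, there is a regular target with starting points arbitrarily close to it for which $\|x^k-x^*\|=(\rho^k+o(1))\|x^0-x^*\|$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:kacz}
In both cases (E) and (H), the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa\le c\log n/(\log\log n)^2$. KaczTIHT with $\lambda=1$ and $\gamma=2\kappa\log(8c_d\kappa)$ satisfies $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|$ for all $x^*,x^0\in\cM$ and all $k$.
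\item For fixed $\kappa$, TIHT has local factor at least $\kappa/(\kappa+2)-o(1)$ for every step size. With unit step, its local factor is $\kappa+o(1)$.
\item For fixed $\kappa$, KaczTIHT with $\lambda=1$ and $\gamma=\kappa$, the choice made in \cite{SR}, has local factor $\max\{1,\kappa-1\}/e+o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\lambda=1$ we have $\rho=e^{-\theta}\max\{1,\theta\kappa-1\}$, and $\theta=1$ gives (c). For $\theta=2\log(8c_d\kappa)$ we get $\rho\le\kappa(1+\theta)e^{-\theta}\le2\kappa e^{-\theta/2}=1/(4c_d)$, which gives (a). For $\theta=0$, the minimum of $\rho$ over $\mu$ is $\kappa/(\kappa+2)$, and $\mu=1$ gives $\rho=\kappa$. This proves (b) for $\mu\le2$. For $\mu>2$ we have $\rho-\mu n^{-1/4}\ge\mu-1>1$.
\end{proof}

\begin{remark}\label{rem:kacz}
We comment on the result before proving it.
\begin{itemize}
\item \textbf{The mechanism.} Suppose the error is a row $\hat a_i$. In a gradient step the contributions of the rows are \emph{added}, so the other rows cannot undo the overshoot of size $\kappa$ caused by row $i$. In a sweep they are \emph{multiplied}. Row $i$ contributes the factor $1-\theta\kappa$, and the other rows together contribute $e^{-\theta}$.
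\item \textbf{The range of $\kappa$.} For a fixed unit $w$, one has $\E\|\Pi w\|^2=(1+(\theta^2\kappa-2\theta)/m)^m$. An over-relaxed sweep thus creates a large error, which is spread out and is removed by the truncation. This growth is the reason for the condition on $\theta^2\kappa$. It is consistent with the experiments of \cite{SR}, where KaczTIHT succeeds at moderate compression and diverges at $m/N$ of $3$--$4\%$. Our theorem is asymptotic and worst-case, so it does not predict those experiments quantitatively.
\item \textbf{Reshuffling.} The theorem holds for each fixed order. By a union bound, the contraction estimates also hold for polynomially many epochs whose orders are drawn independently of $A$.
\end{itemize}
\end{remark}

The proof of Theorem~\ref{thm:sweep} uses two lemmas. The first describes a gradient step.

\begin{lemma}\label{lem:grad}
If $\kappa\le\log n$, then $\sup_{x\in\cS}\|Hx-x-\kappa R_xx\|_\cZ\prec n^{-1/3}$.
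\end{lemma}

\begin{proof}
Let $J=\{i:|\xi_i|>N^{1/6}\}$, and define $s_i$ by $\xi_i=\xi_i\one_{i\in J}+\bar\xi_i+s_i$. This splits $\ip z{Hx}=\frac1m\sum_i\xi_i\zeta_i$ into three sums.

By Lemma~\ref{lem:spike}(b), $|J|\prec N^{1/3}$. Let $A_J$ consist of the rows in $J$. Gershgorin's theorem and Lemma~\ref{lem:basic}(a) give $\|A_JA_J^T-NI\|\prec N^{5/6}$, and hence $\|A_J^TA_J-NR_x\|\prec N^{5/6}$. So the first sum is $\kappa\ip z{R_xx}+O_\prec(N^{-1/6})$.

By Lemma~\ref{lem:spike}(b) and (c), the second sum is $\ip zx+O_\prec(\omega/m)$. Here $\omega/m\prec\sqrt{p/N}\le n^{-1/2}$.

Finally, $|s_i|\le N^{1/6}$ and $|s_i|\le|\xi_i|\one_{|\xi_i|>L}$, so $\sum_is_i^2\prec N^{2/3}$. The third sum is therefore at most $\frac1m\|s\|\|A\|\prec N^{-1/6}$ in absolute value. It remains to note that $N^{-1/6}\le n^{-1/3}$.
\end{proof}

The second lemma bounds the growth of a sweep. A single factor can have norm $\gamma-1>1$, so submultiplicativity is of no use.

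\begin{lemma}\label{lem:growth}
Under the assumptions of Theorem~\ref{thm:sweep}, put $\tau=1+\theta^2\kappa$. For each fixed $w$, we have $\max_t\|\Pi_tw\|\le e^\tau\|w\|$ w.h.p. Moreover, $\max_t\|\Pi_t\|\prec e^{3\tau}$.
\end{lemma}

\begin{proof}
Put $\beta=\tau/m\ge\eta^2N$ and $v_t=\Pi_{t-1}^Ta_t$. Then
\begin{equation}\label{eq:energy}
\Pi_t^T\Pi_t=\Pi_{t-1}^T\Pi_{t-1}+(\eta^2N-2\eta)v_tv_t^T\preceq\Pi_{t-1}^T\Pi_{t-1}+\beta v_tv_t^T .
\end{equation}
Let $w_t$ be $\Pi_tw$ scaled to unit length, or zero if $\Pi_tw=0$. By \eqref{eq:energy},
\[
\|\Pi_tw\|^2\le\|w\|^2\exp\Big(\beta\sum_{i\le t}\ip{a_i}{w_{i-1}}^2\Big),
\]
and Lemma~\ref{lem:basic}(a) gives the first claim.

The matrix $\Pi_{t-1}^T$ is the sweep through $a_{t-1},\dots,a_1$, and it is independent of $a_t$. So the first claim shows that w.h.p.\ $\beta\|v_t\|^2\le b_0:=\tau\kappa e^{2\tau}$ for all $t$. Let $\tilde v_t=v_t$ if this inequality holds at all times up to $t$, and let $\tilde v_t=0$ otherwise. With $q=\lceil\log N\rceil$, define
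\[
S_t=qb_0I+\beta\sum_{i\le t}\tilde v_i\tilde v_i^T .
\]
As long as the inequality has not failed, \eqref{eq:energy} gives $\Pi_t^T\Pi_t\preceq S_t$. Hence $\E_{t-1}\tilde v_t\tilde v_t^T\preceq S_{t-1}$ always.

We claim that for $S\succeq0$, $s\ge0$, $s\|v\|^2\le b_0$ and an integer $k\ge0$,
\[
v^T(S+svv^T)^kv\le v^T(S+b_0I)^kv .
\]
Indeed, expand the left side. A word with $j$ factors $svv^T$ contributes $s^j\prod_{l=0}^jv^TS^{k_l}v$, where $\sum_lk_l=k-j$. By Jensen's inequality for the spectral measure of $S$ at $v$, this is at most $(s\|v\|^2)^j\,v^TS^{k-j}v$. Summing over the words proves the claim.

Since $S_{t-1}\succeq qb_0I$, we have $(S_{t-1}+b_0I)^{q-1}\preceq eS_{t-1}^{q-1}$. Therefore
\[
\tr S_t^q-\tr S_{t-1}^q=q\int_0^\beta\tilde v_t^T(S_{t-1}+s\tilde v_t\tilde v_t^T)^{q-1}\tilde v_t\,ds\le eq\beta\,\tilde v_t^TS_{t-1}^{q-1}\tilde v_t .
\]
It follows that $\E_{t-1}\tr S_t^q\le(1+eq\beta)\tr S_{t-1}^q$, and so $\E\tr S_m^q\le N(qb_0e^{e\tau})^q$. Markov's inequality gives $\|S_m\|\prec e^{(2+e)\tau}\le e^{6\tau}$, which proves the second claim.
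\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
(a) For $\theta=0$ this is Lemma~\ref{lem:grad}, so let $\theta>0$. Put
\[
\widetilde\Pi_t=(1-\eta)^{-t}\Pi_t,\qquad\tilde\eta=\frac\eta{1-\eta},\qquad\Delta_t=\widetilde\Pi_t-I .
\]
Since $I-\eta a_ta_t^T=(1-\eta)(I-\tilde\eta Y_t)$, we have
\begin{equation}\label{eq:duhamel}
\Delta_t=-\tilde\eta\sum_{i\le t}Y_i\widetilde\Pi_{i-1}.
\end{equation}
Substituting $\widetilde\Pi_{i-1}=I+\Delta_{i-1}$ and taking $t=m$ gives
\begin{equation}\label{eq:expand}
\Pi=(1-\eta)^mI-\theta(1-\eta)^{m-1}(H-I)-\eta(1-\eta)^{m-1}\sum_tY_t\Delta_{t-1}.
\end{equation}

\textbf{Bounding the last sum.} We check the hypotheses of Lemma~\ref{lem:mart}(b). Powers of $\kappa$ and $1+\theta$ are absorbed by $\prec$, and $(1-\eta)^{-t}\le e^{2\theta}\le e^\tau$. By Lemma~\ref{lem:growth}, $\|\Delta_{t-1}\|\prec e^{4\tau}$. Hence $h_t=\Delta_{t-1}^Ta_t$ satisfies $\|h_t\|\prec e^{4\tau}\sqrt m$.

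Next, condition on $a_t$ and apply \eqref{eq:duhamel} to the reversed sweep through $a_{t-1},\dots,a_1$. This writes $h_t$ as $-\tilde\eta$ times a sum of the form in Lemma~\ref{lem:mart}(a). By Lemma~\ref{lem:growth}, its predictable vectors have norm at most $e^{2\tau}\sqrt N$ w.h.p. Since $\omega\le2\sqrt{Np}$,
\[
\|h_t\|_\cZ\prec\tilde\eta\,e^{2\tau}\sqrt N\,\omega\prec e^{2\tau}\sqrt p .
\]
We also have $e^{4\tau}\le e^4n^{1/6}$ and $p/N\le1/n$. Lemma~\ref{lem:mart}(b) now gives
\[
\eta\sup_{x\in\cS,\,z\in\cZ}\Big|\sum_t\ip x{Y_t\Delta_{t-1}z}\Big|\prec\frac\theta m\,e^{4\tau}\sqrt{Np}\prec\theta n^{-1/3}.
\]

\textbf{Identifying the main term.} Both $(1-\eta)^m$ and $(1-\eta)^{m-1}$ are within $(\theta+\theta^2)/m$ of $e^{-\theta}$, and $\|H\|\prec1$. So \eqref{eq:expand} shows that the matrix $W=\Pi-e^{-\theta}(I-\theta(H-I))$ satisfies $\sup_{x,z}|\ip x{Wz}|\prec\theta n^{-1/3}$. Reversing the order of the rows replaces $W$ by $W^T$. Hence $\|W\|_{\cS,\cZ}\prec\theta n^{-1/3}$ as well. Dividing by $1-e^{-\theta}\ge\theta/(1+\theta)$, we obtain
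\[
\Big\|G_\theta-I-\frac\theta{e^\theta-1}(H-I)\Big\|_{\cS,\cZ}\prec n^{-1/3}.
\]
Together with Lemma~\ref{lem:grad}, this proves (a).

(b) Put $M=I-\mu G_\theta$ and $\varepsilon=\mu n^{-1/4}$. Since $R_x$ is an orthogonal projection, we have $\|(1-\mu)I-\mu\kappa_\theta R_x\|\le\rho$. So $\|M\|_{\cS,\cZ}\le\rho+\varepsilon$ by (a). The upper bounds now follow from \eqref{eq:global} and \eqref{eq:sandwich}.

By Lemma~\ref{lem:basic}(a), w.h.p.\ $R_u=0$ when $u$ is the first standard basis tensor. For $u=\hat a_1$ we have $R_uu=u$. So one of these two unit rank-one tensors satisfies $\|Mu-\nu u\|_\cZ\le\varepsilon$ for a number $\nu$ with $|\nu|=\rho$. Then \eqref{eq:sandwich} gives $\varrho(B)\ge\rho-\varepsilon$.

(c) For this $u$, choose a regular $x^*$ whose factor spaces contain the factors of $u$. Then $x^*+\R u\subseteq\cM$. Start from $x^0=x^*+su$ with any $s\ne0$, and put $w_k=x^k-(x^*+s\nu^ku)$. Each $w_k$ is a difference of two elements of $\cM$. Lemma~\ref{lem:T}(a), applied at the point $x^*+s\nu^{k+1}u$, gives
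\[
\|w_{k+1}\|\le c_d\big(|s|\rho^k\varepsilon+(\rho+\varepsilon)\|w_k\|\big),\qquad w_0=0 .
\]
Hence $\|w_k\|=O(\varepsilon|s|)$ for fixed $k$.
\end{proof}

\subsection{Analysis of linear updates}
We now ask how far any linear update can go. Recall that $m_*=\max\{N^{3/4},(N^2n)^{1/3}\}$. This is $n^{5/3}$ for $d=2$, $n^{7/3}$ for $d=3$, and $N^{3/4}$ for $d\ge4$.

\begin{theorem}[The best linear update]\label{thm:linear}
In both cases (E) and (H), the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge p$, then for all $x^*,x^0\in\cM$ and all $k$, two-step TIHT satisfies
\[
\|x^{k+1}-x^*\|\le(\log n)^C\Big(\frac{N\sqrt p}{m^{3/2}}+\frac{N^{3/2}}{m^2}\Big)\|x^k-x^*\| .
\]
In particular, it halves the error if $m\ge m_*(\log n)^{C'}$ in case (E), and if $m\ge Nn^{-1/3}(\log n)^{C'}$ in case (H).
\item If $r\ge2$, then every $B\in\R^{N\times m}$ has $\varrho(B)\ge1-(\log n)^C\,m/m_*$.
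\item If $m\le N/(\log n)^C$, then every $B$ such that $\ip x{BAx}\ge0$ for all $x\in\R^N$ has $\varrho(B)\ge1-4m/N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) covers all positive semidefinite preconditioners, including whitening, reweighting and the deletion of a fixed set of rows. It also covers every update with $\|I-BA\|\le1$. Under strong compression, a fast linear update must therefore be expansive before the truncation.

The polynomial $(h-1)^2-\kappa h$ behind part (a) is the second orthogonal polynomial of the Marchenko--Pastur law. Related polynomials appear in average-case optimization \cite{PS}, and sums over distinct samples are used in a similar way in \cite{KV}. The trace argument for (b) is in the spirit of the limits on verifiable recovery conditions in \cite{JuN}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(a) The two steps multiply the error by $(I-\mu^{-1}H)(I-\mu H)=(H-I)^2-\kappa H$. Since $H-I=\frac1m\sum_tY_t$ and $Y_t^2=(N-2)a_ta_t^T+I$,
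\[
(H-I)^2-\kappa H=\frac1{m^2}\sum_{s\ne t}Y_tY_s+\frac1m(I-2H).
\]
The last term has norm $\prec N/m^2$. The terms with $s<t$ add up to $\frac1m\sum_tY_t\Delta_{t-1}$, where now $\Delta_t=\frac1m\sum_{s\le t}Y_s$. By Lemma~\ref{lem:basic}, $\|\Delta_{t-1}\|\le1+\|H\|\prec\kappa$ and
\[
\|\Delta_{t-1}a_t\|\le\sqrt N+\frac{\|A\|}{\sqrt m}\max_{s<t}|\ip{a_s}{a_t}|\prec\kappa\sqrt m .
\]
Lemma~\ref{lem:mart}(a), applied conditionally on $a_t$, gives $\|\Delta_{t-1}a_t\|_\cZ\prec\sqrt N\omega/m$. Hence, by Lemma~\ref{lem:mart}(b),
\[
\sup_{x\in\cS,\,z\in\cZ}\frac1m\Big|\sum_t\ip x{Y_t\Delta_{t-1}z}\Big|\prec\frac{\kappa\sqrt{mp}}m+\frac{N\omega}{m^2}=\frac{2N\sqrt p}{m^{3/2}}+\frac{N^{3/2}}{m^2}.
\]
The terms with $s>t$ obey the same bound, by reversing the order of the rows. The full sum is a symmetric matrix, so \eqref{eq:global} proves (a).

(b) We may assume $m\le m_*$, and hence $m\le N^{5/6}$. Put $\widehat A=A/\sqrt N$ and $\Gamma=\widehat A\widehat A^T$. By Lemma~\ref{lem:basic}, w.h.p.
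\[
\Gamma\succeq\tfrac12I,\qquad F:=\|\Gamma-I\|_F\prec m/\sqrt N .
\]
This event does not depend on $B$. Let $Q=BA$ and $\varrho=\varrho(B)$. By \eqref{eq:sandwich}, $|\ip z{Qx}|\le1+\varrho$ for all unit rank-one $x,z$. The standard basis tensors have rank one, so \eqref{eq:sandwich} also gives
\begin{equation}\label{eq:trlow}
\tr Q\ge N(1-\varrho).
\end{equation}
On the other hand, $\widehat A^T\Gamma^{-1}\widehat A$ is the projection onto the row space of $A$. Hence $Q=Q\widehat A^T\Gamma^{-1}\widehat A$ and
\begin{equation}\label{eq:trace}
\tr Q=\tr\big(\Gamma^{-1}\widehat AQ\widehat A^T\big)=\sum_j\ip{\hat a_j}{Q\hat a_j}+\sum_{i,j}(\Gamma^{-1}-I)_{ij}\ip{\hat a_i}{Q\hat a_j}.
\end{equation}
The first sum is at most $m(1+\varrho)$. We bound the second sum in two ways.

First, $\sum_{i,j}|(\Gamma^{-1}-I)_{ij}|\le m\|\Gamma^{-1}-I\|_F\le2mF$. So the sum is at most $2mF(1+\varrho)$.

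Second, the sum equals $\sum_j\ip{v_j}{Q\hat a_j}$, where $v_j$ is the $j$th column of $\widehat A^T(\Gamma^{-1}-I)$. Here $\sum_j\|v_j\|^2=\tr(\Gamma^{-1}(I-\Gamma)^2)\le2F^2$. Each of the $N/n$ mode-one fibers of $Q\hat a_j$ has norm at most $1+\varrho$, because its norm is the inner product of $Q\hat a_j$ with a unit rank-one tensor. So $\|Q\hat a_j\|\le(1+\varrho)\sqrt{N/n}$, and the sum is at most $F\sqrt{2mN/n}\,(1+\varrho)$.

Altogether, $\tr Q\le N\varepsilon(1+\varrho)$ for a number $\varepsilon$ that does not depend on $B$ and satisfies
\[
\varepsilon\prec\frac mN+\min\Big\{\Big(\frac m{N^{3/4}}\Big)^2,\ \Big(\frac m{(N^2n)^{1/3}}\Big)^{3/2}\Big\}\le\frac{2m}{m_*}.
\]
Comparing with \eqref{eq:trlow} gives $\varrho\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

(c) Again $\Gamma\succeq\frac12I$ w.h.p. The symmetric part of $\widehat AQ\widehat A^T$ is now positive semidefinite, so the first equality in \eqref{eq:trace} gives $\tr Q\le2\sum_j\ip{\hat a_j}{Q\hat a_j}\le2m(1+\varrho)$. Compare with \eqref{eq:trlow}. Only the case $x=z$ of \eqref{eq:sandwich} is used here, so $r=1$ is allowed.
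\end{proof}

\subsection{Analysis of TrimTIHT}
Trimming is nonlinear, so Theorem~\ref{thm:linear}(b) does not apply to it.

\begin{theorem}[The threshold of TrimTIHT]\label{thm:trim}
There are $C,c>0$ such that, if $Cn\le\ell\le cm$, the following hold w.h.p.\ for TrimTIHT with unit step.
\begin{enumerate}[label=(\alph*)]
\item Let $m\ge\sqrt N(\log n)^C$ in case (E), or $m\ge n^{d-1}(\log n)^C$ in case (H). Then $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|$ for all $x^*,x^0\in\cM$ and all $k$.
\item In case (E), let $d\ge3$, $n(\log n)^C\le m\le\sqrt N/15$ and $x^0=0$. Then $\|x^k-x^*\|\ge2^k\|x^*\|$ for all $x^*\in\cM$ and all $k$.
\end{enumerate}
\end{theorem}

In the range of (b), the trimmed measurements do preserve the norms of low-rank tensors \cite{SR}. The obstruction lies in the multiplication by $A^T$. Every retained row with a residual of typical size adds to the gradient a rank-one term of relative norm about $\sqrt N/m$, and exact truncation cannot ignore such a term.

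\begin{proof}
The update is $y=x^k-g(x^k-x^*)$, where $g(x)=\frac1{m-\ell}\sum_{i\in\Theta}\xi_ia_i$ and $\Theta$ indexes the $m-\ell$ smallest $|\xi_i|$. By homogeneity, it suffices to study $g$ on unit tensors $x\in\cS$. Put $\varepsilon=\ell/m$.

By Lemma~\ref{lem:spike}(a), $\xi_i=\bar\xi_i$ for all $i\in\Theta$. The Cauchy--Schwarz inequality gives
\[
\frac1m\sum_{i\notin\Theta}|\bar\xi_i\bar\zeta_i|\le\sqrt\varepsilon\,\Big(\frac1m\sum_i\bar\xi_i^2\bar\zeta_i^2\Big)^{1/2}.
\]
In both parts $m\ge p(\log n)^C$. So Lemma~\ref{lem:spike}(c) gives, uniformly in $x\in\cS$ and $z\in\cZ$,
\begin{equation}\label{eq:trimmed}
\Big|\frac1m\sum_{i\in\Theta}\xi_i\bar\zeta_i-\ip xz\Big|\le C'\sqrt\varepsilon+O_\prec\big(\sqrt{p/m}\big).
\end{equation}

(a) By Lemma~\ref{lem:spike}(b), replacing $\bar\zeta_i$ by $\zeta_i$ in \eqref{eq:trimmed} costs $O_\prec(\omega/m)$. Therefore
\[
\|g(x)-x\|_\cZ\le C''\sqrt\varepsilon+O_\prec\big(\sqrt{p/m}+\sqrt N/m\big).
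\]
For small $c$ and large $C$, the right side is at most $1/(2c_d)$. Lemma~\ref{lem:T}(a) finishes the proof.

(b) Taking $z=x$ in \eqref{eq:trimmed} shows that $\sum_{i\in\Theta}\xi_i^2\ge m/2$. Hence $g(x)=A^Tv$ with $\|v\|^2\ge1/(2m)$. By Lemma~\ref{lem:basic}(b), $AA^T\succeq\frac N2I$ w.h.p., and so
\[
\max_i|\ip{\hat a_i}{g(x)}|\ge\frac{\|AA^Tv\|}{\sqrt{mN}}\ge\frac{\sqrt N}{2\sqrt2\,m}\ge5 .
\]
Since $\cM$ is a cone, $\|T(y)\|^2=\|y\|^2-\|y-T(y)\|^2$. Comparing $T(y)$ with the rank-one tensor $\ip{\hat a_i}y\hat a_i$ shows that $\|T(y)\|\ge|\ip{\hat a_i}y|$ for each $i$. With $e_k=\|x^k-x^*\|$, this gives $\|x^{k+1}\|\ge5e_k-\|x^k\|$, and hence
\[
e_{k+1}\ge4e_k-2\|x^*\| .
\]
As $e_0=\|x^*\|$, induction gives $e_{k+1}\ge2e_k$ for all $k$.
\end{proof}

The scale $\sqrt N$ is not specific to trimming. Well below it, no processing of the residuals produces a back-projection that is accurate in the restricted norm. No convex regularizer chosen in advance recovers all rank-one tensors either, and this includes the tensor nuclear norm. The reason resembles the failure of basis pursuit for matrices with spiky columns \cite{LeM}.

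\begin{proposition}\label{prop:barrier}
Let $d\ge3$ and $n\le m\le\sqrt N/3$.
\begin{enumerate}[label=(\alph*)]
\item For a fixed unit $x^*\in\cM$, w.h.p.\ $\|A^Tv-x^*\|_\cS\ge1-6m/\sqrt N$ for all $v\in\R^m$.
\item For every convex $f:\R^N\to\R$ that does not depend on $A$, there is a unit rank-one $x^*$ that w.h.p.\ is not the unique minimizer of $f$ on $\{x:Ax=Ax^*\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a unit $x^*$. By Lemma~\ref{lem:basic}, w.h.p.\ $\|Ax^*\|^2\le2m$ and $AA^T\succeq\frac N2I$. The projection of $x^*$ onto the row space is $\hat x=\sum_i\alpha_i\hat a_i$, where $\alpha=\sqrt N(AA^T)^{-1}Ax^*$. Thus
\[
\|\alpha\|_1\le\sqrt m\,\|\alpha\|\le2\sqrt2\,m/\sqrt N<1 .
\]

(a) Put $y=A^Tv$ and $\delta=\|y-x^*\|_\cS$. Then $1-\delta\le\ip y{x^*}=\ip y{\hat x}\le\|\alpha\|_1(1+\delta)$, so $\delta\ge1-2\|\alpha\|_1$.

(b) Let $x^*$ maximize $f$ over the unit rank-one tensors. The point $\hat x$ lies in their convex hull, so $f(\hat x)\le f(x^*)$. Also $A\hat x=Ax^*$, and $\hat x\ne x^*$ because $\|\hat x\|<1$.
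\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}

For fixed order, fixed rank $r\ge2$ and exact truncation, uniform contraction from noiseless face-splitting measurements has three scales, up to logarithms. Nonexpansive linear updates allow no compression. General linear updates work down to $m_*$ and no further. Trimming works down to $\sqrt N$. At constant compression ratios, the worst-case advantage of a Kaczmarz sweep over a gradient step is the replacement of $\kappa$ by $\kappa\theta/(e^\theta-1)$.

Several questions remain. For $d\ge3$ the matching bounds use exact truncation, and we do not know whether the sample sizes $Nn^{-1/3}$ and $N/n$ obtained with the truncated HOSVD are sharp. We have not tracked the dependence on $r$ and $d$, or the effect of noise. The linear lower bound does not cover line searches or momentum carried across truncations, and typical targets may need fewer measurements than the worst ones. Finally, the behavior of KaczTIHT beyond logarithmic compression ratios is open, as are the corresponding thresholds for measurements with dependent rows.

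\end{document}
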